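# Limits of Acceleration for General-Sum Affine-Coupling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-coupling problems set a high-dimensional convex learner against an adversary who weights $J$ losses. Lezane, Langer and Koolen solve them at rate $\mathcal O(L/T^2)$ with $T$ Jacobians, starting from a fixed-point theorem that also holds for general-sum games. We determine what remains of this rate when the adversary's payoff is perturbed.

Let the weights range over the simplex. Let the losses be convex and $L$-smooth, with every mixture minimized within distance $D$ of the starting point. Let the perturbation have curvature at most $\rho\le L$ and initial gradients at most $\rho D$. Put $\kappa=LD^2/\epsilon$ and $\chi=\max\{1,\rho D^2/\epsilon\}$. For fixed $J$, large $\kappa$ and unrestricted primal dimension, the number of Jacobian evaluations needed to find an $\epsilon$-Nash equilibrium is
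$$
\Theta\big(\sqrt\kappa\,\log(2\chi)\big)\quad (J=2),\qquad
\Theta\big(\sqrt\kappa\,\chi^{(J-2)/2}+\chi^{J-2}\big)\quad (J\ge3).
$$
For affine perturbations the term $\chi^{J-2}$ disappears. The lower bounds hold for randomized methods. The upper bounds are deterministic and count oracle calls only. In particular, acceleration survives exactly when $\rho D^2=\mathcal O(\epsilon)$.

## 1 Introduction

We consider two-player games in which the primal and the dual player respectively solve
$$
\min_{w\in\mathbb R^d}\Phi(\lambda,w),\qquad
\max_{\lambda\in\Delta_J}\ \Phi(\lambda,w)+\langle\lambda,r(w)\rangle,\qquad
\Phi(\lambda,w):=\langle\lambda,f(w)\rangle-R(\lambda).
\tag{1}
$$
The map $f:\mathbb R^d\to\mathbb R^J$ collects smooth convex losses, $R$ is a convex regularizer, and $r:\mathbb R^d\to\mathbb R^J$ is a smooth *perturbation*. For $r=0$, this is the affine-coupling problem of Lezane, Langer and Koolen (2026) on the simplex.

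A perturbation appears when groups are weighted by one criterion and trained on another. For example, a learner may minimize weighted training losses $f_j$ while the weights are set from validation losses $g_j$, so that $r=g-f$. An equilibrium is then a model that is optimal for the weights it induces.

Lezane et al. derive their accelerated method from Kakutani's theorem: for every continuous update rule $\lambda\mapsto w(\lambda)$, some $\lambda$ is a best response to its own update. That statement, their Theorem 2.1, applies unchanged to the dual payoff in (1). The fixed point still lives in only $J-1$ dimensions, where one can afford heavy computation. Does the accelerated rate extend to (1) when $J$ is small?

It does not, even for $J=2$. Under Assumption 1.1 below, and with constants depending on $J$, we make three contributions.

**1. A lower bound for linear perturbations.** With a known linear $r$ and large $d$, the cost of smooth minimization is *multiplied* by the cost of a Brouwer search in dimension $J-1$. Free access to the fixed-point oracle does not help.

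**2. A larger exponent for nonlinear perturbations.** For $J\ge3$ and $R=0$, an unknown smooth $r$ forces $\Omega(\chi^{J-2})$ calls, already in dimension $d=3(J-1)$. This is the square of the bound from a direct embedding of Brouwer instances.

**3. A matching method.** A bisection over zero-sum subproblems attains both bounds, with no logarithmic loss.

### 1.1 Literature review

In the zero-sum case, the $1/T^2$ rate in Jacobian evaluations goes back to Nesterov (2018, Section 2.3) for finite maxima; see Drusvyatskiy and Paquette (2019) for general compositions. Lezane et al. (2026) implement each step efficiently in the dual space. Their rate is optimal already for one loss (Nemirovski and Yudin, 1983). Fomin and Gasnikov (2026) treat zero-sum problems with a small block and general concave coupling.

For Brouwer fixed points on a grid of side $N$ in fixed dimension $m\ge2$, the query complexity is $\Theta(N^{m-1})$ (Hirsch et al., 1989; Chen and Deng, 2008; Chen and Teng, 2007). Related arguments give lower bounds exponential in the dimension or the number of players for Nash equilibria (Babichenko, 2016), performative stability (Anagnostides et al., 2026) and nonconvex min-max problems (Bernasconi et al., 2026).

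These results do not determine the rate for (1). A direct imitation-game embedding, in the style of McLennan and Tourky (2010), accommodates a grid of side $\sqrt\chi$. Together with the one-loss bound it gives $\sqrt\kappa+\chi^{(J-2)/2}$ for $J\ge 3$, which leaves full acceleration possible for $J\le3$. We know of no stronger earlier bound.

Solving a general-sum game through zero-sum subproblems is an established idea. Adsul et al. (2011) use it for low-rank bimatrix games, and Luo et al. (2025) for monotone games. The game (1) need not be monotone.

| Perturbation | $J=2$ | $J=3$ | $J\ge4$ |
|---|---|---|---|
| $r=0$ (known) | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ |
| affine $r$ (this paper) | $T^{-2}\log^2T$ | $T^{-1}$ | $T^{-2/(J-1)}$ |
| smooth $r$ (this paper) | $T^{-2}\log^2T$ | $T^{-1}$ | $T^{-1/(J-2)}$ |

*Table 1: Optimal error after a large number $T$ of calls, in units of $LD^2$ and up to factors depending on $J$. The dimension is unrestricted, and $\rho=L$ in the last two rows.*

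### 1.2 Preliminaries

Unmarked norms are Euclidean. We write $m=J-1\ge1$ and $\mathcal B=\{w:\|w\|\le D\}$. The positive constants $c_J,C_J$ depend only on $J$ and may change between occurrences. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 1.1 (Equilibrium).** A pair $(\lambda,w)\in\Delta_J\times\mathbb R^d$ is an *$\epsilon$-equilibrium* if the players' regrets sum to at most $\epsilon$:
$$
\operatorname{Gap}(\lambda,w):=\Big[\Phi(\lambda,w)-\min_u\Phi(\lambda,u)\Big]+\max_{\mu\in\Delta_J}\Big[\Phi(\mu,w)-\Phi(\lambda,w)+\langle\mu-\lambda,r(w)\rangle\Big]\le\epsilon .
$$

**Definition 1.2 (Oracle model).** A *call* at $w\in\mathbb R^d$ returns the values and Jacobians of $f$ and $r$ at $w$. A method knows $R,L,\rho,D,\epsilon$, and all other computation is free. A randomized method must respect its call budget and return an $\epsilon$-equilibrium with probability at least $2/3$ on every instance.

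**Assumption 1.1 (General-sum affine coupling).** Let $L,D>0$ and $0\le\rho\le L$.

- $R:\Delta_J\to\mathbb R$ is convex and continuous.
- Each $f_j$ is convex and $L$-smooth.
- For every $\lambda\in\Delta_J$, the function $\langle\lambda,f(\cdot)\rangle$ has a global minimizer in $\mathcal B$.
- Each $r_j$ is $\rho$-smooth and satisfies $\|\nabla r_j(0)\|\le\rho D$.

No global gradient bound is assumed. Throughout,
$$
\kappa:=LD^2/\epsilon,\qquad \chi:=\max\{1,\rho D^2/\epsilon\},\qquad
H_J(\chi):=\begin{cases}\log(2\chi),&J=2,\\ \chi^{(J-2)/2},&J\ge3.\end{cases}
$$

## 2 Acceleration with One Zero-Sum Problem

We begin with the guarantee available from a single accelerated run. The next lemma concerns the iteration of Lezane et al., restricted to $\mathcal B$ and with its dual iterates averaged. The argument is standard (see Tseng, 2008) and is included in Appendix A.

**Lemma 2.1.** *Let each $f_j$ be convex and $L$-smooth, and let $S:\Delta_J\to\mathbb R$ be convex and continuous. With $T$ calls, the first at $0$, one can find $(\lambda,w)\in\Delta_J\times\mathcal B$ such that*
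$$
\max_{\mu\in\Delta_J}\big[\langle\mu,f(w)\rangle-S(\mu)\big]-\min_{u\in\mathcal B}\big[\langle\lambda,f(u)\rangle-S(\lambda)\big]\le\frac{2LD^2}{T^2}.
$$

Under Assumption 1.1 we have $\|r(w)-r(0)\|_\infty\le\frac32\rho D^2$ on $\mathcal B$. Taking $S=R-\langle\cdot,r(0)\rangle$ therefore gives
$$
\operatorname{Gap}(\lambda,w)\le \frac{2LD^2}{T^2}+3\rho D^2 .
$$
So freezing the perturbation preserves acceleration down to accuracy of order $\rho D^2$. The next section shows that no method preserves it further.

## 3 Main results

**Theorem 3.1 (Upper bound).** *Under Assumption 1.1, for $\kappa\ge1$, a deterministic method finds an $\epsilon$-equilibrium with at most $C_J\big(\sqrt\kappa\,H_J(\chi)+\chi^{J-2}\big)$ calls. On the class of affine $r$, $C_J\sqrt\kappa\,H_J(\chi)$ calls suffice.*

The method guesses the value of $r$ at equilibrium, solves the resulting zero-sum problem, and searches for a consistent guess. Zero-sum solutions are interpolated on a grid of side $\mathcal O_J(\sqrt\chi)$, while $r$ is sampled on a grid of side $\mathcal O_J(\chi)$. The proof is in Appendix B. The following two theorems show that the cost of each grid is unavoidable.

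**Theorem 3.2 (Linear perturbations).** *Let $\kappa\ge C_J$ and $0\le\rho\le L$. Fix any convex continuous $R$ with $\max R-\min R\le c_J\rho D^2$. There are a dimension $d\le\kappa^{C_J}$, a linear map $r$ and a family of losses $f$, satisfying Assumption 1.1, on which every randomized method needs at least*
$$
c_J\sqrt\kappa\,H_J(\chi)
$$
*calls. This holds even if the method knows $r$ and has a free fixed-point oracle which, for any continuous rule $\lambda\mapsto w(\lambda)$ that the method specifies, returns some $\lambda$ that is a dual best response to $w(\lambda)$.*

The theorem covers $R=0$, as well as quadratic and entropic regularizers of weight up to $c_J\rho D^2$.

**Theorem 3.3 (Nonlinear perturbations).** *Let $J\ge3$, $d\ge3(J-1)$, $\rho\le L$, $\chi\ge C_J$ and $R=0$. There are losses $f$ and a family of perturbations $r$, satisfying Assumption 1.1, on which every randomized method needs at least $c_J\chi^{J-2}$ calls, even if it knows $f$.*

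The proofs are in Appendices D and E. When $\chi$ is bounded by a constant, the term $\chi^{J-2}$ is absorbed by $\sqrt\kappa$. The three theorems therefore give the complexity for every $\rho\le L$.

**Corollary 3.4.** *Under Assumption 1.1, for $\kappa\ge C_J$ and unrestricted $d$, the deterministic and randomized complexities are both $\Theta_J\big(\sqrt\kappa\,H_J(\chi)+\chi^{J-2}\big)$. For affine $r$ they are both $\Theta_J\big(\sqrt\kappa\,H_J(\chi)\big)$.*

Setting $\chi=\kappa$ and solving for $\epsilon$ yields Table 1.

## 4 Brouwer Labelings and Hard Instances

### 4.1 From equilibria to zeros

**Definition 4.1 (Brouwer labeling).** A *Brouwer labeling of side $N$* is a map $\sigma:[N]^m\to\{0,\pm e_1,\dots,\pm e_m\}$ with two properties:

- $v+\sigma(v)\in[N]^m$ for every $v$;
- points at $\ell_\infty$-distance one never carry opposite nonzero labels.

A *zero* is a point $v$ with $\sigma(v)=0$.

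**Lemma 4.1.** *For $N\ge C_J$, any randomized algorithm that finds a zero of every Brouwer labeling of side $N$ with probability at least $1/2$ needs $c_JH_J(N^2)$ label queries in the worst case.*

We extend $\sigma$ to $\mathbb Z^m$ as follows. For $v\notin[N]^m$, let $i$ be the first index with $v_i\notin[N]$. Set $\sigma(v)=e_i$ if $v_i\le0$, and $\sigma(v)=-e_i$ otherwise. A *cluster* is a nonempty subset of $\mathbb Z^m$ of $\ell_\infty$-diameter at most one.

The dual variable selects a position on the grid through the affine map
$$
\zeta(\lambda):=(5J\lambda_i-2)_{i=1}^m .
$$
Its values at the vertices of $\Delta_J$ are denoted $\zeta^{(1)},\dots,\zeta^{(J)}$. A vector $y\in\mathbb R^m$ is read as a vector of $J$ payoffs by setting $y_J:=0$.

**Lemma 4.2 (Dual regret).** *Let $\sigma$ be an extended Brouwer labeling of side $N$, and let $\lambda\in\Delta_J$. Let $\mathcal A$ be a cluster that contains no zero and satisfies $\|v-N\zeta(\lambda)\|_\infty\le N$ for all $v\in\mathcal A$. Then every $y\in\operatorname{conv}\sigma(\mathcal A)$ satisfies*
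$$
\max_{j\le J}y_j-\langle\lambda,y\rangle\ge\frac1{5J^2}.
$$

Both lemmas are proved in Appendix C.

### 4.2 Hiding labels in a convex function

For Theorem 3.2 we store a whole labeling in one smooth convex function. Minimizing a linear tilt of the function reads the labels near one grid point, but each label costs a full accelerated run.

**Lemma 4.3 (Hidden labels).** *Let $1\le N\le n$ and $T\ge0$ be integers, and let $V=\{-6JN,\dots,6JN\}^m$. There are a constant $D_0=D_0(J)$ and a dimension $d$, polynomial in $n$ and $T$ for fixed $J$, with the following property. Every map $\sigma:V\to\{0,\pm e_1,\dots,\pm e_m\}$ determines a random convex $n^2$-smooth function $\varphi$ of $w=(x,y,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$ such that:*

*(a) For $\|s\|_\infty\le5JN$, the function $\varphi(w)-N\langle s,x\rangle$ has a minimizer of norm at most $D_0$. If $w$ minimizes it to within $\delta\le1/100$, there is a cluster $\mathcal A\subset V$ with*
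$$
\max_{v\in\mathcal A}\|v-s\|_\infty\le2J,\qquad \operatorname{dist}\big(y,\operatorname{conv}\sigma(\mathcal A)\big)\le8\sqrt\delta .
$$

*(b) Any randomized method making $T$ queries to $(\varphi,\nabla\varphi)$ can be simulated with at most $4^mT/(n+1)$ queries to $\sigma$. The simulated and true runs coincide with probability at least $11/12$.*

Each label sits at the end of a chain of length $n$. A single chain is the smoothed maximum of Guzmán and Nemirovski (2015). Random directions and a norm term that neutralizes distant queries are also standard devices (Woodworth and Srebro, 2017; Diakonikolas and Guzmán, 2020). The additional work is to combine all the chains convexly, so that one query advances only boundedly many of them and reveals no label early.

### 4.3 Winding the best response

For Theorem 3.3 the labeling is stored in $r$. A $\rho$-smooth function of amplitude $\epsilon$ oscillates on a length scale of at least about $D/\sqrt\chi$. A flat $m$-dimensional cube inside $\mathcal B$ thus holds a grid of side about $\sqrt\chi$.

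We choose convex losses whose minimizer winds about $\sqrt\chi$ times around a circle as each coordinate of $\lambda$ varies. Unwinding the angles gives a grid of side about $\chi$.

## 5 Implementation and scope

Each zero-sum subproblem in Theorem 3.1 is an affine-coupling problem with a quadratic term added to $R$. The search also computes topological degrees and zeros of maps that are already known to the method. These computations are free in our model, and we claim no arithmetic bound for them.

The constants in our results depend at least exponentially on $J$, so the results concern the regime of fixed small $J$. We do not treat $\rho>L$, and Theorem 3.3 is proved only for $R=0$. Apart from standard convex analysis and degree theory, the only external result used in the proofs is the theorem of Chen and Teng quoted in Appendix C.

## A Proof for the zero-sum problem

*Proof of Lemma 2.1.* Write $\Phi_S(\mu,u)=\langle\mu,f(u)\rangle-S(\mu)$. Let $\alpha_t=t/(2L)$ and $A_t=t(t+1)/(4L)$, so that $A_t=A_{t-1}+\alpha_t$ and $L\alpha_t^2\le A_t$. Start from $w_1=w_1^{ag}=0$.

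At step $t$, call the oracle at $w_t^{md}=(A_{t-1}w_t^{ag}+\alpha_tw_t)/A_t$, and let $\ell_t$ be the linearization of $f$ there. Let $(\lambda_t,w_{t+1})$ be a saddle point on $\Delta_J\times\mathcal B$ of
$$
(\mu,u)\mapsto\alpha_t\big[\langle\mu,\ell_t(u)\rangle-S(\mu)\big]+\tfrac12\|u-w_t\|^2 .
$$
Set $w_{t+1}^{ag}=(A_{t-1}w_t^{ag}+\alpha_tw_{t+1})/A_t$. For all $\mu\in\Delta_J$ and $u\in\mathcal B$,
$$
\begin{aligned}
A_t\Phi_S(\mu,w_{t+1}^{ag})-A_{t-1}\Phi_S(\mu,w_t^{ag})
&\le\alpha_t\big[\langle\mu,\ell_t(w_{t+1})\rangle-S(\mu)\big]+\tfrac12\|w_{t+1}-w_t\|^2\\
&\le\alpha_t\Phi_S(\lambda_t,u)+\tfrac12\|u-w_t\|^2-\tfrac12\|u-w_{t+1}\|^2 .
\end{aligned}
$$
The first inequality uses smoothness and $\ell_t\le f$. The second uses the saddle-point property, strong convexity in $u$, and $\ell_t\le f$ again.

Sum over $t$ and put $w=w_{T+1}^{ag}$ and $\lambda=\sum_t\alpha_t\lambda_t/A_T$. Concavity in the first argument gives $\Phi_S(\mu,w)-\Phi_S(\lambda,u)\le D^2/(2A_T)\le2LD^2/T^2$. ∎

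## B Proof of the upper bound

We prove Theorem 3.1. Put $\beta=\chi\epsilon\ge\rho D^2$ and $\delta=\epsilon/12$. After one call, replace $r$ by $r-r(0)$ and $R$ by $R-\langle\cdot,r(0)\rangle$. Neither regret changes, and now $\|r\|_\infty\le\frac32\beta$ on $\mathcal B$.

For $p\in\mathbb R^J$, define
$$
\Gamma(p,\lambda,w):=\max_{\mu\in\Delta_J}\big[\Phi(\mu,w)+\langle\mu,p\rangle\big]-\min_{u\in\mathcal B}\Phi(\lambda,u)-\langle\lambda,p\rangle .
$$
Then $\operatorname{Gap}(\lambda,w)=\Gamma(r(w),\lambda,w)$. As a function of $p$, $\Gamma$ is $2$-Lipschitz for $\|\cdot\|_\infty$ and is unchanged by adding multiples of $\mathbf 1$. Moreover, $\Gamma+\langle\lambda,p\rangle$ is jointly convex in $(p,\lambda,w)$.

### B.1 The subproblems

We index the subproblems by the parametrization of Minty (1962). Identify $\mathbf 1^\perp\subset\mathbb R^J$ isometrically with $\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto it.

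For $q\in\mathbf 1^\perp$, apply Lemma 2.1 with $S(\mu)=R(\mu)+\frac\beta2\|\mu-q\|^2$ to obtain $(\lambda_q,w_q)$ with gap at most $\delta$. One more call determines
$$
U(\mu)=\langle\mu,f(w_q)\rangle-S(\mu),\qquad \hat\lambda_q=\arg\max_{\Delta_J}U,\qquad p_q=\beta(q-\hat\lambda_q).
$$
The total cost is $\mathcal O(\sqrt\kappa)$ calls. We claim that
$$
\Gamma(p_q,\lambda_q,w_q)\le\delta,\qquad \beta\|\lambda_q-\hat\lambda_q\|^2\le2\delta. \tag{2}
$$

Let $\tilde U(\mu)=U(\mu)+\frac\beta2\|\mu-\hat\lambda_q\|^2$. Up to a constant, $\tilde U(\mu)$ equals $\Phi(\mu,w_q)+\langle\mu,p_q\rangle$, so it is concave. It has the same directional derivatives as $U$ at $\hat\lambda_q$, so it is also maximized there. Hence
$$
0\le\max\tilde U-\tilde U(\lambda_q)=U(\hat\lambda_q)-U(\lambda_q)-\tfrac\beta2\|\lambda_q-\hat\lambda_q\|^2 .
$$
The gap in Lemma 2.1 is the nonnegative primal regret plus $U(\hat\lambda_q)-U(\lambda_q)$. The quantity $\Gamma(p_q,\lambda_q,w_q)$ is the same primal regret plus $\max\tilde U-\tilde U(\lambda_q)$. Both parts of (2) follow.

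### B.2 Interpolation on two grids

Let $K$ be the least power of two with $K\ge5J\sqrt\chi$. Divide $\mathcal Q=[-3\sqrt J,3\sqrt J]^m$ into $K^m$ equal *coarse* cubes, each of diameter $h\le6J/K$. Divide each coarse cube into $K^m$ equal *fine* cubes.

Define $\lambda(q),w(q),\hat\lambda(q),p(q)$ by multilinear interpolation of the data from Section B.1 at the coarse vertices. Let $\theta_a$ be the interpolation weights of $q$ on the vertices $a$ of its coarse cube. Joint convexity and (2) give
$$
\Gamma(p(q),\lambda(q),w(q))\le\delta+\tfrac12\sum_{a,b}\theta_a\theta_b\langle p_a-p_b,\lambda_a-\lambda_b\rangle .
$$
Write $p_a-p_b=\beta\big(\xi-(\lambda_a-\lambda_b)\big)$, where $\xi=a-b+(\lambda_a-\hat\lambda_a)-(\lambda_b-\hat\lambda_b)$. Each inner product is then at most $\beta\|\xi\|^2/4$. By (2), $\|\xi\|^2\le2h^2+16\delta/\beta$. Therefore
$$
\Gamma(p(q),\lambda(q),w(q))\le3\delta+\beta h^2/4\le\epsilon/4+9J^2\beta/K^2. \tag{3}
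$$

Let $\tilde r$ be the multilinear interpolant of $q\mapsto r(w(q))$ on the fine grid. On a fine cube, $w(\cdot)$ equals its own multilinear interpolant and varies by at most $2mD/K$. Expanding $r$ around $w(q)$, the linear terms cancel, and so
$$
\|\tilde r(q)-r(w(q))\|_\infty\le\tfrac\rho2(2mD/K)^2\le2J^2\beta/K^2. \tag{4}
$$

Consider the continuous map
$$
Z(q):=\Pi\big(p(q)-\tilde r(q)\big)/\beta=q-\Pi\big(\hat\lambda(q)+\tilde r(q)/\beta\big).
$$
At a zero of $Z$, the vectors $p(q)$ and $\tilde r(q)$ differ by a multiple of $\mathbf 1$. Then (3) and (4) give
$$
\operatorname{Gap}(\lambda(q),w(q))\le\epsilon/4+13J^2\beta/K^2\le\epsilon .
$$

### B.3 Finding a zero

On $\partial\mathcal Q$ we have $\|Z(q)-q\|\le1+\frac32\sqrt J<\|q\|$, so $Z$ has degree one on $\mathcal Q$. We bisect as in Hirsch et al. (1989) and Chen and Deng (2008), computing vertex data only when needed.

Maintain a cube on which $Z$ has nonzero degree. Split it into $2^m$ equal subcubes and determine $Z$ on their boundaries. If $Z$ vanishes there, stop. Otherwise, the boundary values determine the degrees of the subcubes, and by additivity one of these degrees is nonzero. Continue with that subcube. On reaching a single fine cube, its vertex data determine $Z$ throughout the cube, which contains a zero.

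While the subcubes are unions of coarse cubes, their boundary values require only the coarse and fine vertices on those boundaries. Once the search is inside one coarse cube, it needs no new coarse vertices. The total numbers of coarse and fine vertices used are therefore at most
$$
C_J\sum_{l=0}^{\log_2K}(K/2^l)^{m-1}\qquad\text{and}\qquad C_J\sum_{l=0}^{2\log_2K}(K^2/2^l)^{m-1}.
$$
For $m=1$, both are $\mathcal O(\log2\chi)$. For $m\ge2$, they are $\mathcal O_J(\chi^{(J-2)/2})$ and $\mathcal O_J(\chi^{J-2})$.

A coarse vertex costs $\mathcal O(\sqrt\kappa)$ calls and a fine vertex costs one. If $r$ is affine, the first call determines it and fine vertices are free. ∎

## C Proofs for Brouwer labelings

*Proof of Lemma 4.1.* For $m\ge2$ we use Theorem 2.2 of Chen and Teng (2007):

> There is a constant $c$ such that, for all sufficiently large $N$, every randomized algorithm that finds a zero of any Brouwer labeling on $[N]^m$ makes at least $(N/c^m)^{m-1}$ expected queries on some labeling.

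An algorithm with $Q$ queries and success probability $1/2$ can be checked and repeated until it succeeds. This uses at most $2(Q+1)$ expected queries, so $Q\ge c_JN^{m-1}$ for large $N$.

For $m=1$, take $\sigma(v)=\operatorname{sign}(v_\star-v)$ with $v_\star$ uniform in $[N]$. For each random seed, an algorithm with $Q$ queries has at most $3^Q$ possible outputs. Hence $3^Q\ge N/2$. ∎

*Proof of Lemma 4.2.* The extension still has no adjacent opposite labels. Indeed, an exterior point labeled $e_i$ has $v_i\le0$, while every point labeled $-e_i$ has $v_i\ge2$. Symmetrically, an exterior point labeled $-e_i$ has $v_i\ge N+1$, while every point labeled $e_i$ has $v_i\le N-1$.

The labels in $\mathcal A$ are thus nonzero and do not cancel. So $\|y\|_1=1$, and $|y_i|\ge1/m$ for some $i\le m$. The quantity to bound equals $\sum_l\lambda_l(\max_jy_j-y_l)$, a sum of nonnegative terms.

Suppose $y_i\le-1/m$. Some $v\in\mathcal A$ has label $-e_i$, so $v_i\ge2$. This forces $\zeta(\lambda)_i\ge-1$, that is, $\lambda_i\ge1/(5J)$. Since $y_J=0$, the $i$-th term is at least $1/(5Jm)$.

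Suppose $y_i\ge1/m$, and choose $l$ with $\lambda_l\ge1/J$. If $l=J$, then $y_l=0$. Otherwise $\zeta(\lambda)_l\ge3$, so every $v\in\mathcal A$ has $v_l\ge2N$ and none has label $e_l$. In both cases $y_l\le0$, and the $l$-th term is at least $1/(Jm)$. ∎

## D Proof of the lower bound for linear perturbations

### D.1 The construction

Write $X=Nx$ and define
$$
b_v(X)=\langle v,X\rangle-\tfrac12\|v\|^2,\qquad b(X)=\max_{v\in V}b_v(X).
$$
Since $0\in V$, we have $b\ge0$. Let $\hat X$ be the projection of $X$ onto the box $\operatorname{conv}V$, and consider the cluster $\mathcal A(X)=\{v\in V:\|v-\hat X\|_\infty<1\}$. Then
$$
v\notin\mathcal A(X)\quad\Longrightarrow\quad b_v(X)\le b(X)-\tfrac12. \tag{5}
$$
Indeed, if $v_i\ge\hat X_i+1$, then $v-e_i\in V$ and $X_i\le\hat X_i$. Hence $b_{v-e_i}(X)-b_v(X)=v_i-X_i-\frac12\ge\frac12$. The case $v_i\le\hat X_i-1$ is symmetric.

The variable $z$ has one block of $d'$ coordinates for each $(v,k)\in V\times[n]$. In each block, independently, choose a uniformly random standard basis vector $u_{v,k}$, regarded as a vector of $\mathbb R^d$. With $\eta=1/10$, define the convex *pieces*
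$$
\begin{aligned}
P_{v,0}(w)&=b_v(X)+\eta\,(\|y\|-1)_+,\\
P_{v,k}(w)&=b_v(X)+\eta\big(\|y\|+3-k/n-\sqrt n\,\langle u_{v,k},w\rangle\big),\qquad1\le k\le n,\\
P_{v,n+1}(w)&=b_v(X)+\eta\,\|y-\sigma(v)\|,\\
W(w)&=M(\|w\|-B_0).
\end{aligned}
$$
The constants are
$$
B_0=5J\sqrt m+2m+2+4\cdot2^{m/2},\qquad M=2\big(6J\sqrt m\,N^2+\sqrt n+2\big).
$$
Every piece other than $W$ is $(M/2-1)$-Lipschitz and is less than $1$ at the origin. So $W$ strictly dominates all other pieces when $\|w\|\ge2B_0$.

Let $P$ be the maximum of all the pieces, and let $\varphi$ be its Moreau envelope:
$$
\varphi(w)=\min_{w'}\Big\{P(w')+\tfrac{n^2}2\|w-w'\|^2\Big\}.
$$
It is convex and $n^2$-smooth. The minimizer $w'$ is the *proximal point* of $w$, and $\nabla\varphi(w)=n^2(w-w')\in\partial P(w')$.

### D.2 Proof of Lemma 4.3(a)

Put $a=(Ns,0,0)$ and $Q(w)=P(w)-\langle a,w\rangle+\frac12\|s\|^2$. Since $M>\|a\|$, the function $Q$ attains its minimum.

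**Locating $X$.** We have
$$
b_v(X)-\langle s,X\rangle+\tfrac12\|s\|^2=\langle v-s,X-s\rangle-\tfrac12\|v-s\|^2 .
$$
Evaluating $Q$ at $X=s$, $y=0$, $z=0$ gives $\min Q\le3\eta$. For arbitrary $X$, choose $v\in V$ so that each $v_i-s_i$ has absolute value in $[1,2]$ and $(v_i-s_i)(X_i-s_i)\ge0$. This gives $Q(w)\ge\|X-s\|_1-2m$.

Let $w'=(x',y',z')$ minimize $Q$ to within $\delta$, and put $\mathcal A=\mathcal A(X')$. Then $\|X'-s\|_1\le2m+1$. Every $v\in\mathcal A$ therefore satisfies $\|v-s\|_\infty\le2m+2=2J$.

**Locating $y$.** Let $\bar y$ be the projection of $y'$ onto $\operatorname{conv}\sigma(\mathcal A)$, and put $t=\|y'-\bar y\|$. Consider
$$
\bar w=(x',\bar y,0)+\frac4{\sqrt n}\sum_{v\in\mathcal A}\sum_{k=1}^nu_{v,k}.
$$
Its norm is at most $B_0$, so $W(\bar w)\le0$. For $v\in\mathcal A$ and $k\le n$ we have $P_{v,k}(\bar w)\le b_v(X')$. For $v\notin\mathcal A$, every piece is at most $b_v(X')+4\eta<b(X')$ by (5). Since $b(X')$ is attained in $\mathcal A$,
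$$
P(\bar w)=\max_{v\in\mathcal A}\big[b_v(X')+\eta\|\bar y-\sigma(v)\|\big].
$$
For $v\in\mathcal A$ we have $\|y'-\sigma(v)\|^2\ge t^2+\|\bar y-\sigma(v)\|^2$ and $\|\bar y-\sigma(v)\|\le2$. It follows that
$$
\delta\ge Q(w')-Q(\bar w)\ge\eta\big(\sqrt{4+t^2}-2\big),
$$
so $t^2\le40\delta+100\delta^2\le41\delta$. Taking $\delta=0$ also shows that $Q$ has a minimizer of norm at most $B_0$.

**Passing to the envelope.** Completing the square gives
$$
\varphi(w)-\langle a,w\rangle=\min_{w'}\Big\{Q(w')+\tfrac{n^2}2\|w-w'-a/n^2\|^2\Big\}+\text{const}.
$$
Adding $a/n^2$ to a minimizer of $Q$ thus yields a minimizer of the left side. Since $N\le n$, we may take $D_0=2B_0$.

If $w$ is a $\delta$-minimizer of the left side, its proximal point $w'$ is a $\delta$-minimizer of $Q$ and $\|y-y'\|\le\sqrt{2\delta}$. Hence $\|y-\bar y\|\le(\sqrt{41}+\sqrt2)\sqrt\delta\le8\sqrt\delta$. ∎

### D.3 Proof of Lemma 4.3(b)

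**The simulator.** Initially only $W$ and the pieces $P_{v,0}$ are *revealed*. The other pieces are *hidden*. On a query $w$, the simulator takes three steps.

1. It computes the proximal point $w^\circ$ of $w$ for the maximum $P^\circ$ of the revealed pieces.
2. For each $v\in V$ with $\|v-\hat X^\circ\|_\infty<2$, it reveals the hidden piece $P_{v,k}$ with the least $k$, if one remains. This means drawing $u_{v,k}$ if $k\le n$, and querying $\sigma(v)$ if $k=n+1$.
3. It answers with the value and gradient of the Moreau envelope of the maximum of the pieces now revealed.

Step 2 involves at most $4^m$ points $v$, and a label is queried only on the $(n+1)$-st visit to its point. At most $4^mT/(n+1)$ labels are therefore queried.

**The bad event.** Let $B_1=2B_0+M/n^2=\mathcal O_J(1)$ and $\tau=\eta n^{-3/2}$. Call a query $w$ *bad* if $\|w\|\le B_1$ and $|\langle u_{v,k},w\rangle|>\tau$ for some direction that is hidden when the query is made.

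A point of norm at most $B_1$ has at most $B_1^2/\tau^2$ coordinates exceeding $\tau$ in absolute value. Given the simulated history, each hidden direction is uniform in its block. So the probability of any bad query is at most $TB_1^2/(\tau^2d')$. This is at most $1/12$ for a suitable $d'=\mathcal O_J((T+1)n^3)$.

**Correctness of the other answers.** Let $w$ be a query that is not bad, and let $w'$ be its proximal point for the full function $P$. It suffices to show that every piece active at $w'$ is revealed after step 2. The revealed maximum then agrees with $P$ near $w'$, so by convexity it has the same proximal point and the same envelope value.

If $\|w\|>B_1$, then $\|w'\|>2B_0$ because $P$ is $M$-Lipschitz, and only $W$ is active. Assume now that $\|w\|\le B_1$. Below, "hidden" refers to the state before step 2.

Let $u$ be a hidden direction and let $\tilde w\in\{w^\circ,w'\}$. Only $W$ and the piece containing $u$ depend on the coordinate along $u$. That coordinate of the proximal optimality condition reads
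$$
n^2\langle u,w-\tilde w\rangle=-\pi\eta\sqrt n+\nu\langle u,\tilde w\rangle
\qquad\text{for some }\pi\in[0,1],\ \nu\ge0 .
$$
The term with $\nu$ comes from $W$, which is inactive at the origin. Consequently
$$
\sqrt n\,|\langle u,\tilde w\rangle|\le\sqrt n\,(\tau+\eta n^{-3/2})=\frac1{5n}.
$$
Together with $\|y-\sigma(v)\|\le\|y\|+1$, this gives two facts at both $w^\circ$ and $w'$:

- (i) For each $v$, the hidden pieces $P_{v,k}$ strictly decrease in $k$.
- (ii) Every hidden piece satisfies $P_{v,k}\le P_{v,0}+4\eta$.

Let $\Psi^\circ\le\Psi$ be the proximal objectives of $P^\circ$ and $P$ for the query $w$. Strong convexity and (ii) at $w^\circ$ give
$$
\Psi^\circ(w^\circ)+\tfrac{n^2}2\|w'-w^\circ\|^2\le\Psi^\circ(w')\le\Psi(w')\le\Psi(w^\circ)\le\Psi^\circ(w^\circ)+4\eta .
$$
Thus $\|w'-w^\circ\|\le1/n$, and $\|X'-X^\circ\|\le N/n\le1$.

Suppose a hidden piece $P_{v,k}$ is active at $w'$. By (i), it is the first hidden piece at $v$. Comparing it with all the pieces $P_{v',0}$ and using (ii) gives $b_v(X')\ge b(X')-4\eta$. By (5), $v\in\mathcal A(X')$, and so $\|v-\hat X^\circ\|_\infty<2$. Step 2 therefore reveals this piece.

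By induction, the simulated and true runs coincide whenever there is no bad query. ∎

### D.4 Proof of Theorem 3.2

**Normalization.** Rescaling the payoffs and dilating $w$ preserves both $LD^2/\epsilon$ and $\rho D^2/\epsilon$. It thus suffices to construct instances at accuracy
$$
\epsilon_0=(100J^2)^{-2}
$$
with radius $\mathcal O_J(1)$, smoothness $\mathcal O_J(n^2)$ and perturbation parameter $\mathcal O_J(N^2)$, where
$$
n=\lfloor c\sqrt\kappa\rfloor,\qquad N=\big\lfloor c\sqrt{\rho D^2/\epsilon}\big\rfloor\le n \tag{6}
$$
and $c=c(J)\in(0,1]$ is small enough. Let $N_0\ge2J$ be a sufficiently large constant depending on $J$. Suppose a method succeeds with $T$ calls, where $T$ is below the claimed bound. The dimension in Lemma 4.3 is then at most $\kappa^{C_J}$.

**The case $N\ge N_0$.** For a small enough constant in the hypothesis on $R$, the rescaled regularizer satisfies $\max R-\min R\le N^2/(50J^2)$. Given a Brouwer labeling of side $N$, apply Lemma 4.3 to its extension and set
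$$
f_j(w)=\varphi(w)-N^2\langle\zeta^{(j)},x\rangle,\qquad r_j(w)=N^2\big(y_j+\langle\zeta^{(j)},x\rangle\big).
$$
The map $r$ is linear, does not depend on $\sigma$, and has gradients of norm $\mathcal O_J(N^2)$. The mixture $\langle\lambda,f\rangle$ is the tilt in Lemma 4.3(a) with $s=N\zeta(\lambda)$. So Assumption 1.1 holds after rescaling.

Since $f_j+r_j=\varphi+N^2y_j$, the dual best responses depend only on $y$ and $R$. A fixed-point oracle can therefore be answered without any information about $\varphi$.

Let $(\lambda,w)$ be an $\epsilon_0$-equilibrium, and let $\mathcal A$ be the cluster from Lemma 4.3(a). If $\mathcal A$ contained no zero, Lemma 4.2 would bound the dual regret from below by
$$
N^2\Big(\frac1{5J^2}-16\sqrt{\epsilon_0}\Big)-\frac{N^2}{50J^2}=\frac{N^2}{50J^2}>\epsilon_0 .
$$
Hence there is a zero within $\ell_\infty$-distance $2J$ of $N\zeta(\lambda)$.

Simulate the method by Lemma 4.3(b), and then query all labels in this neighborhood. This finds a zero with probability at least $2/3-1/12>1/2$. Lemma 4.1 gives
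$$
\frac{4^mT}{n+1}+(4J+1)^m\ge c_JH_J(N^2).
$$
For $N_0$ large enough, it follows that $T\ge c_J\sqrt\kappa\,H_J(\chi)$.

**The case $N<N_0$.** Here $H_J(\chi)=\mathcal O_J(1)$, so it suffices to show $T\ge(n+1)/4^m$. Apply Lemma 4.3 with grid parameter $1$ to the two constant maps $\sigma\equiv\pm e_1$. Set $f_j=\varphi$ for all $j$ and $r=0$. The fixed-point oracle is again uninformative.

By part (a) with $s=0$, the sign of $y_1$ at an $\epsilon_0$-equilibrium identifies $\sigma$. If $T<(n+1)/4^m$, the simulator queries no label, so its output has the same distribution for both maps. Yet it would identify each map with probability at least $7/12$, which is impossible. ∎

## E Proof of the lower bound for nonlinear perturbations

We prove Theorem 3.3, using the normalization (6) with $N\ge3$ sufficiently large. Let $\sigma$ be an extended Brouwer labeling of side $N^2$. Write $w=(x,y_1,\dots,y_m)$ with $x\in\mathbb R^m$ and $y_i\in\mathbb R^2$; any further coordinates are unused. Put $X=Nx$ and $a(t)=(\cos t,\sin t)$.

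**The losses.** With $h(u)=\sqrt{1+\|u\|^2}$, define
$$
\varphi(w)=\|X\|^2+\sum_{i=1}^mh\big(y_i-a(X_i)\big),\qquad f_j(w)=\varphi(w)-2N\langle\zeta^{(j)},X\rangle .
$$
We have $\|\nabla h\|\le1$ and $0\preceq\nabla^2h\preceq I$. So the second derivative of $h(y_i-a(X_i))$ in a direction $(\dot X_i,\dot y_i)$ lies between $-\dot X_i^2$ and $2\|\dot y_i\|^2+3\dot X_i^2$. It follows that $\varphi$ is convex and $5N^2$-smooth in $w$.

For $s=N\zeta(\lambda)$, the primal regret is exactly
$$
\|X-s\|^2+\sum_{i=1}^m\Big[h\big(y_i-a(X_i)\big)-1\Big]. \tag{7}
$$
It vanishes at $x=\zeta(\lambda)$, $y_i=a(s_i)$, a point of norm $\mathcal O_J(1)$.

**The unwound angles.** Consider the open tube
$$
\mathcal T=\{w:\|y_i-a(X_i)\|<3/4\text{ for all }i\}.
$$
On $\mathcal T$, let $\theta_i(w)$ be the unique number with $y_i=\|y_i\|\,a(\theta_i)$ and $|\theta_i-X_i|<1$. It exists because $\arcsin(3/4)<1$.

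Locally, $\theta_i$ is a branch of the polar angle of $y_i$, and so does not depend on $x$. Since $\|y_i\|>1/4$, its first and second derivatives in $w$ are bounded by absolute constants. This holds even though $\theta_i$ ranges over an interval of length of order $N$ along the primal best responses.

**The perturbation.** Fix a smooth $\omega\ge0$, compactly supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\omega(t-k)=1$ for all $t$. Define
$$
F(\xi)=\sum_{v\in\mathbb Z^m}\sigma(v)\prod_{i=1}^m\omega(\xi_i-v_i).
$$
The map $F$ and its first two derivatives are $\mathcal O_J(1)$. Its value at $\xi$ is a convex combination of the labels in the cluster $\{v:\|v-\xi\|_\infty<1\}$, and those labels also determine its derivative.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Set
$$
g(w)=F\big(N\theta(w)\big)\prod_{i=1}^m\psi\big(\|y_i-a(X_i)\|^2\big)\quad\text{on }\mathcal T,\qquad g=0\quad\text{elsewhere}.
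$$
The cutoff has closed support inside $\mathcal T$, so $g$ is smooth. On $\mathcal T$, both $F(N\theta)$ and the cutoff are bounded, with first derivatives $\mathcal O_J(N)$ and second derivatives $\mathcal O_J(N^2)$. The same therefore holds for $g$. Put $g_J=0$ and
$$
r_j(w)=g_j(w)+2N\langle\zeta^{(j)},X\rangle .
$$
Each $r_j$ is $\mathcal O_J(N^2)$-smooth, with $\|\nabla r_j(0)\|=\mathcal O_J(N^2)$. So Assumption 1.1 holds after rescaling. The losses do not depend on $\sigma$, and each oracle call can be answered with at most $2^m$ label queries.

**The reduction.** Let $(\lambda,w)$ be an $\epsilon_0$-equilibrium. By (7), $\|X-s\|\le1$ and $\|y_i-a(X_i)\|^2\le3\epsilon_0\le1/16$ for all $i$. Hence the cutoff equals one, and $g(w)\in\operatorname{conv}\sigma(\mathcal A)$ for the cluster
$$
\mathcal A=\{v:\|v-N\theta(w)\|_\infty<1\}.
$$
Every $v\in\mathcal A$ satisfies $\|v-N^2\zeta(\lambda)\|_\infty\le1+2N\le N^2$.

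Since $f_j+r_j=\varphi+g_j$ and $R=0$, the dual regret is $\max_jg_j(w)-\langle\lambda,g(w)\rangle$. This is at most $\epsilon_0<1/(5J^2)$. Lemma 4.2, applied with side $N^2$, shows that $\mathcal A$ contains a zero.

A method with $T$ calls therefore yields a zero with probability at least $2/3$, using at most $2^m(T+1)$ label queries. By Lemma 4.1,
$$
2^m(T+1)\ge c_JN^{2(J-2)} .
$$
For $\chi\ge C_J$, this gives $T\ge c_J\chi^{J-2}$. ∎
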